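\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Unbounded superadditivity of the trade-off capacities of entanglement breaking channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no fixed number of channel uses in Shor's trade-off formula approximates within a constant factor the classical capacity of all the entanglement breaking channels assisted by limited entanglement.
For these channels, the rate per use given by the formula with $n$ uses is at most $n$ times the rate given by one use.
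We prove that the factor $n$ is optimal for every $n$ and every positive entanglement rate.
The formula can even be exactly additive up to any prescribed number of uses, on any prescribed bounded range of entanglement rates, and still miss the capacity by an arbitrarily large factor.
Our channels are finite dimensional, come from a random construction and depend on the prescribed parameters.
They are very noisy, and the separations are ratios between small rates.
We give two applications.
The first is an optimal form of the bound that relates the output entropy of many copies of a Hadamard channel to that of one copy at given input entropy.
The second is an unbounded multiplicative gap between the triple trade-off region of entanglement breaking channels and its formula with any fixed number of uses.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ sufficiently} noisy quantum channel destroys all the entanglement between the signal and any other system.
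Such a channel is called entanglement breaking, and acts as a measurement followed by the preparation of a new state \cite{HSR}.
Entanglement shared in advance by the sender and the receiver can nevertheless increase its classical capacity by a large factor \cite{BSST}.
Since shared entanglement is costly, one wants to know the capacity as a function of the entanglement $P$ consumed per channel use.

Shor found an entropic formula $C_1(P)$ for a rate achievable with this resource \cite{Shor04}.
Applied to blocks of $n$ uses, the formula gives a rate per use $C_n(P)$, and the capacity is $C_\infty(P)=\sup_nC_n(P)$ \cite{Shor04,HW}.
For entanglement breaking channels one use suffices at both ends of the curve, that is, without entanglement \cite{Shor02} and with unlimited entanglement \cite{BSST}.
In between, the problem is to minimize the output entropy of many copies of the complementary channel at given input entropy.
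De Palma proved that convex increasing lower bounds of this kind pass without loss from one copy to many copies of any entanglement breaking channel \cite{DP} (Theorem \ref{thm:DP}), and used this to bound the trade-off regions of the quantum-limited attenuator.
Lossless bounds have since been obtained for the thermal attenuators \cite{EPNI} and for the qubit depolarizing channel \cite{BM}.
One use gives the whole trade-off for the Hadamard channels, whose complementary channels are entanglement breaking \cite{BHTW}.
For general channels one use does not suffice, even if the unassisted classical capacity is additive \cite{ZZS,ZZHS}.
The example of \cite{ZZS} is assembled from a channel with superadditive Holevo information \cite{Hastings}, and no entanglement breaking channel has this property.

We determine how large the error of Shor's formula can be for entanglement breaking channels in finite dimension.
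A conditioning argument shows that $C_n(P)\le C_1(nP)\le n\,C_1(P)$ (Theorem \ref{thm:upper}).
The first inequality grants to each use the entanglement of the entire block.
Our main result is that this can really happen.
For any $N$ and $\epsilon$ there exist an entanglement breaking channel and a constant $\gamma>0$ such that
\begin{equation}
(1-\epsilon)\,\gamma\,nP\le C_n(P)\le(1+\epsilon)\,\gamma\,nP+\epsilon\gamma
\end{equation}
for all $n\le N$ and $P\le1/\epsilon$ (Theorem \ref{thm:main}).
In this range, the information carried by a block grows quadratically with its length.
It follows that the factor $n$ is optimal for every $n$ (Corollary \ref{cor:factor}).
Moreover, the first $n$ rates can coincide exactly on a prescribed bounded range of $P$ while the capacity is larger by any prescribed factor (Theorem \ref{thm:onset}).
Unbounded numbers of uses were known to be necessary for the quantum and the private capacity \cite{Cubitt,ES}, both of which vanish for entanglement breaking channels.
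Our channels are random and not Gaussian, and $\gamma$ is very small: we claim large ratios between rates, not large differences.

We apply the construction to the two problems of \cite{DP} mentioned above.
For Hadamard channels, we prove that the entropy gain per copy is controlled by the total input entropy, and in general by no smaller fraction of it (Corollary \ref{cor:Hadamard}).
For the trade-off among classical communication, quantum communication and entanglement, we prove that no fixed number of uses gives the communication rates of all the entanglement breaking channels within a constant factor (Corollary \ref{cor:triple}).

The construction starts from the antisymmetric state, whose entanglement is known to be shareable among many parties \cite{CSW,Lancien}.
We combine it with concentration of measure, in the spirit of \cite{Hastings,ASW}, and with a bound of Yang and Bell on fermionic reduced density matrices \cite{Yang,Bell}.
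The argument of \cite{Hastings} pairs a channel with its complex conjugate through a maximally entangled input, and involves two uses.
Here a single input state correlates the receiver with all the $N$ uses at once.

Section \ref{sec:EB} fixes the notation and Section \ref{sec:problem} states the additivity problem.
Section \ref{sec:upper} contains the upper bound.
We build the operators that define our channels in Section \ref{sec:operators} and prove the main result in Section \ref{sec:main}.
Section \ref{sec:onset} delays the onset of superadditivity.
Sections \ref{sec:Hadamard} and \ref{sec:triple} contain the two applications, and Section \ref{sec:concl} the conclusions.

\section{Entanglement breaking channels}\label{sec:EB}
All the Hilbert spaces are finite dimensional, and entropies and rates are in nats.
We denote by $S$ the von Neumann entropy, by $D$ the relative entropy, and by $\|\cdot\|$ and $\|\cdot\|_2$ the operator and the Hilbert--Schmidt norm.
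Projectors are orthogonal.

A channel $\Phi:A\to B$ is \emph{entanglement breaking} if it is a measurement followed by a preparation.
The measurement can always be refined to have rank one \cite{HSR}:
\begin{equation}\label{eq:EB}
\Phi(\rho)=\sum_y\langle v_y|\rho|v_y\rangle\,\sigma_y\;,\qquad\sum_y|v_y\rangle\langle v_y|=\Id\;,
\end{equation}
where the $\sigma_y$ are states.
Tensor products of such channels are entanglement breaking.
We denote by $\tilde\Phi$ the complementary channel of $\Phi$.
A \emph{Hadamard channel} is the complementary channel of an entanglement breaking channel.

Given an input state $\rho$, let $R$ be a system that purifies it, and let $\omega_{RB}$ be the state after the channel.
Then
\begin{equation}\label{eq:gain}
S(B|R)_\omega=S(\tilde\Phi(\rho))-S(\rho)\;.
\end{equation}
We often equip a channel with a \emph{reference state} $\sigma$ of full rank on its output, and define
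\begin{equation}\label{eq:J}
J_\Phi(\rho)=D(\omega_{RB}\,\|\,\omega_R\otimes\sigma)\;.
\end{equation}
The reference state of a tensor product of channels is the product of their reference states.

\section{The additivity problem for the capacity with limited entanglement}\label{sec:problem}
Let $\{q_u,\rho_u\}$ be a finite ensemble of input states with average $\bar\rho$.
Let the classical system $U$ contain $u$, and let $R$ purify $\rho_u$.
Shor's formula is
\begin{equation}\label{eq:chi}
\chi(\Phi,P)=\sup\Big\{I(UR;B)\;:\;\sum_uq_u\,S(\rho_u)\le P\Big\}\;,
\end{equation}
where
\begin{align}
I(UR;B)&=S(\Phi(\bar\rho))+\sum_uq_u\left(S(\rho_u)-S(\tilde\Phi(\rho_u))\right)\nonumber\\
&=\sum_uq_u\,J_\Phi(\rho_u)-D(\Phi(\bar\rho)\|\sigma)\label{eq:IJ}
\end{align}
for any reference state $\sigma$.
We set
\begin{equation}
C_n(\Phi,P)=\frac{\chi(\Phi^{\otimes n},nP)}{n}\;,\qquad C_\infty(\Phi,P)=\sup_nC_n(\Phi,P)\;.
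\end{equation}
The quantity $C_\infty(\Phi,P)$ is the classical capacity of $\Phi$ assisted by $P$ nats of entanglement per use \cite{Shor04,HW}.
Each $C_n$ is nonnegative and nondecreasing in $P$.
Mixing two ensembles shows that it is concave in $P$, and product ensembles show that $C_n\ge C_1$.
The additivity problem asks how much larger than $C_1$ the rates $C_n$ can be.

\begin{rem}
The equality $C_\infty=C_1$ is known in the following cases, among others:
\begin{itemize}
\item $P=0$ and $\Phi$ is entanglement breaking \cite{Shor02};
\item $P\ge\ln\dim A$ and $\Phi$ is arbitrary \cite{BSST};
\item $P$ is arbitrary and $\Phi$ is a Hadamard channel \cite{BHTW}.
\end{itemize}
Related additivity questions have been studied for entanglement breaking channels with several senders \cite{GH} or with unreliable entanglement \cite{Pereg}, and for communication with unlimited entanglement \cite{CB}.
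\end{rem}

Our starting point is the following result.
\begin{thm}[{\cite[Theorem 4]{DP}}]\label{thm:DP}
Let $\Psi$ be entanglement breaking, and let $f:[0,\infty)\to[0,\infty)$ be increasing and convex.
If $S(\Psi(\rho))\ge f(S(\rho))$ for all the states of one input, then $S(\Psi^{\otimes n}(\rho))\ge n\,f(S(\rho)/n)$ for all the states of $n$ inputs.
\end{thm}
By \eqref{eq:IJ}, the trade-off of an entanglement breaking channel $\Phi$ calls for a bound of this kind for the Hadamard channel $\tilde\Phi$.

\section{The gain from $n$ uses is at most a factor $n$}\label{sec:upper}
We condition on the outcomes of the measurement \eqref{eq:EB}, as in \cite{Shor02,DP}.
\begin{thm}\label{thm:upper}
Let $\Phi$ be entanglement breaking.
For any $n\in\mathbb{N}$ and $P\ge0$,
\begin{equation}\label{eq:upper}
C_n(\Phi,P)\le C_1(\Phi,nP)\le n\,C_1(\Phi,P)\;.
\end{equation}
Moreover, let $\varphi:[0,\infty)\to\mathbb{R}$ be convex and nonincreasing, and suppose that for all the states of one input
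\begin{equation}\label{eq:phi1}
S(\tilde\Phi(\rho))-S(\rho)\ge\varphi(S(\rho))\;.
\end{equation}
Then, for all the states of $n$ inputs,
\begin{equation}\label{eq:phin}
S(\tilde\Phi^{\otimes n}(\rho))-S(\rho)\ge n\,\varphi(S(\rho))\;.
\end{equation}
\begin{proof}
Let $R$ purify a state $\rho$ of $A_1\ldots A_n$.
Let $Y_i$ be the list of the outcomes of the measurement \eqref{eq:EB} on all the inputs except $A_i$.
The outputs $B_1\ldots B_{i-1}$ can be prepared from $Y_i$, so the chain rule and data processing give
\begin{equation}\label{eq:chain}
S(B_1\ldots B_n|R)=\sum_{i=1}^nS(B_i|RB_1\ldots B_{i-1})\ge\sum_{i=1}^nS(B_i|RY_i)\;.
\end{equation}
Since the measurement has rank one, the state of $RA_i$ conditioned on any value of $Y_i$ is pure.
The conditional states of $A_i$ therefore form an ensemble with average entropy $S(R|Y_i)\le S(R)=S(\rho)$.
By \eqref{eq:gain}, \eqref{eq:phi1} and Jensen's inequality, each term in the last sum of \eqref{eq:chain} is at least $\varphi(S(\rho))$.
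This proves \eqref{eq:phin}.

We now take an ensemble on $n$ inputs with average entropy at most $nP$, and apply \eqref{eq:chain} to each of its states.
Subadditivity of the output entropy gives
\begin{equation}
I(UR;B_1\ldots B_n)\le\sum_{i=1}^nI(UY_iR;B_i)\le n\,\chi(\Phi,nP)\;,
\end{equation}
where the $i$-th ensemble on one input is labeled by $UY_i$.
This is the first inequality of \eqref{eq:upper}.
The second holds because $C_1$ is concave and nonnegative.
\end{proof}
\end{thm}

\section{Operators that create the same state from $N$ different inputs}\label{sec:operators}
We construct operators $x_1,\ldots,x_m$ with two contrasting properties.
On one system, they send $r$ orthonormal vectors to $mr$ vectors that are spread over nearly $mr$ dimensions, provided $r$ is not too large.
On $N$ systems, there are orthonormal vectors $\psi_1,\ldots,\psi_N$ such that $x_j$, acting on the $i$-th system of $\psi_i$, gives a vector independent of $i$.

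Let $c_1,\ldots,c_d$ be the annihilation operators on the fermionic Fock space $\mathcal{F}=\bigoplus_{s=0}^d\wedge^s\mathbb{C}^d$, so that $c_ac_b^\dag=\delta_{ab}\Id-c_b^\dag c_a$.
For $z\in(\mathbb{C}^d)^{\otimes k}$ we define on the ordinary tensor power $\mathcal{F}^{\otimes k}$ the operator
\begin{equation}
c(z)=\sum_{\alpha\in\{1,\ldots,d\}^k}z_\alpha\,c_{\alpha_1}\otimes\cdots\otimes c_{\alpha_k}\;.
\end{equation}
The next lemma adapts to this setting the bound of Yang and Bell \cite{Yang,Bell} and its proof.
\begin{lem}\label{lem:Yang}
There is a constant $b_k$ that depends only on $k$ such that
\begin{equation}
\|c(z)\,\xi\|^2\le b_k\,\ell^{\lfloor k/2\rfloor}\,\|z\|^2\,\|\xi\|^2
\end{equation}
whenever $\xi$ has at most $\ell\ge1$ particles in each factor.
\begin{proof}
Let $\lambda_k$ be the supremum of $\|c(z)\xi\|^2$ over unit vectors $z$ and $\xi$ as above, with $\lambda_0=1$.
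We write $c(z)=\sum_ac(z_a)\otimes c_a$, where $z_a$ is obtained by fixing the last index of $z$.
Since $\sum_ac_a^\dag c_a$ counts the particles, the Cauchy--Schwarz inequality gives
\begin{equation}
\|c(z)\xi\|\le\sqrt{\lambda_{k-1}}\sum_a\|z_a\|\,\|(\Id\otimes c_a)\xi\|\le\sqrt{\lambda_{k-1}\,\ell}\;.
\end{equation}
Hence $\lambda_k\le\ell\,\lambda_{k-1}$, which we use for even $k$.

Let $k$ be odd.
The anticommutation relation in each factor gives
\begin{equation}
0\le c(z)\,c(z)^\dag=\sum_{E\subseteq\{1,\ldots,k\}}(-1)^{|E|}\sum_\nu c_E(z_\nu)^\dag\,c_E(z_\nu)\;.
\end{equation}
Here $\nu$ runs over the values of the indices outside $E$, the tensor $z_\nu$ is obtained by fixing them, and $c_E$ acts on the factors in $E$.
The term with $|E|=k$ is $-c(z)^\dag c(z)$.
We drop the other negative terms and use $\sum_\nu\|z_\nu\|^2=1$ to get $\lambda_k\le\sum_{s<k,\;s\text{ even}}\binom{k}{s}\lambda_s$.
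The claim follows by induction.
\end{proof}
\end{lem}

We use two standard probabilistic results.
First, let $Z=\sum_ig_iM_i$, where the $M_i$ are fixed $d_1\times d_2$ matrices and the $g_i$ are independent standard Gaussian variables or independent uniform signs.
Let $v=\max\{\|\sum_iM_i^\dag M_i\|,\|\sum_iM_iM_i^\dag\|\}$.
Then $\Pr(\|Z\|\ge t)\le(d_1+d_2)\,e^{-t^2/(2v)}$ \cite[Theorem 1.5]{Tropp}, and by integration
\begin{equation}\label{eq:Tropp}
\left(\mathbb{E}\|Z\|^4\right)^{1/4}\le c_0\sqrt{v\ln(d_1+d_2)}
\end{equation}
for a universal constant $c_0$.
Separating real and imaginary parts gives the same bound for standard complex Gaussian variables, normalized by $\mathbb{E}|g_i|^2=1$.
Second, if $g$ is a standard complex Gaussian vector and the real function $Y$ is $\lambda$-Lipschitz for the Euclidean norm, then \cite[Theorem 5.6]{BLM}
\begin{equation}\label{eq:conc}
\Pr\left(Y(g)\ge\mathbb{E}Y+t\right)\le e^{-t^2/\lambda^2}\;.
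\end{equation}

We denote by $x^{(i)}$ the operator $x$ acting on the $i$-th factor of a tensor power.
\begin{thm}\label{thm:operators}
For any $N,L\in\mathbb{N}$ there are arbitrarily large $m$ for which the following holds.
There exist a Hilbert space $\cH=\cH_+\oplus\cH_-$ and operators $x_1,\ldots,x_m$ that map $\cH_+$ into $\cH_-$ and vanish on $\cH_-$, such that:
\begin{itemize}
\item[(a)] For any projectors $\Pi_1$ of rank $r\le m^L$ and $\Pi_2$ of rank $q$ on $\cH$,
\begin{equation}\label{eq:spread}
\frac1m\sum_{j=1}^m\|\Pi_2\,x_j\,\Pi_1\|_2^2\le\frac{r^{1/L}\,q}{m}+\frac{r}{m^{1/4}}\;.
\end{equation}
\item[(b)] There are orthonormal vectors $\psi_1,\ldots,\psi_N\in\cH^{\otimes N}$ and linearly independent vectors $\phi_1,\ldots,\phi_m$ orthogonal to them, with
\begin{equation}\label{eq:share}
x_j^{(i)}\psi_i=\phi_j\quad\text{for all }i,j\;,\qquad\frac1m\sum_{j=1}^m\|\phi_j\|^2\ge1-m^{-1/4}\;.
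\end{equation}
\end{itemize}
\begin{proof}
{\bf The construction.}
For a large integer $\ell$ we set
\begin{equation}
d=N(\ell-1)+1\;,\qquad m=\ell^{24L}\;,\qquad k=48L\,(2L+4)\;,
\end{equation}
so that $\ell^{k/2}=m^{2L+4}$.
In this proof, the constants in $O(\cdot)$ depend only on $N$ and $L$.
Let
\begin{equation}
\cH_+=(\wedge^\ell\mathbb{C}^d)^{\otimes k}\;,\qquad\cH_-=(\wedge^{\ell-1}\mathbb{C}^d)^{\otimes k}\;,
\end{equation}
and let $\Id_+$ be the projector onto $\cH_+$.
We have $\ln\dim\cH\le kd\ln2=O(\ell)$.
Let $X_\alpha$ be equal to $\ell^{-k/2}c_{\alpha_1}\otimes\cdots\otimes c_{\alpha_k}$ on $\cH_+$ and to zero on $\cH_-$.
Counting particles and empty modes gives
\begin{equation}\label{eq:variance}
\sum_\alpha X_\alpha^\dag X_\alpha=\Id_+\;,\qquad\Big\|\sum_\alpha X_\alpha X_\alpha^\dag\Big\|=\left(\frac{d-\ell+1}{\ell}\right)^k\le N^k\;.
\end{equation}
We define
\begin{equation}
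x_j=\sum_\alpha g_{j\alpha}\,X_\alpha\;,
\end{equation}
with independent standard complex Gaussian variables $g_{j\alpha}$.
We prove that both (a) and (b) hold with probability tending to one as $\ell\to\infty$.

{\bf Property (b).}
Let $\Upsilon$ be a unit vector in $\wedge^d\mathbb{C}^d\subset(\mathbb{C}^d)^{\otimes d}$.
We split its $d$ particles into one particle and $N$ groups of $\ell-1$ particles, so that $\Upsilon\in\mathbb{C}^d\otimes(\wedge^{\ell-1}\mathbb{C}^d)^{\otimes N}$.
The inclusion of $\wedge^\ell\mathbb{C}^d$ into $\mathbb{C}^d\otimes\wedge^{\ell-1}\mathbb{C}^d$ is the isometry $\iota=\ell^{-1/2}\sum_a|a\rangle\otimes c_a$.
For each $i$, the vector $\Upsilon$ is antisymmetric in the $\ell$ particles formed by the first one and the $i$-th group.
Therefore $\Upsilon=\iota^{(i)}\Upsilon_i$ for a unit vector $\Upsilon_i$ with $\ell$ particles in the $i$-th group and $\ell-1$ in each of the others.

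Let $\psi_i=\Upsilon_i^{\otimes k}$, regarded as a vector of $\cH^{\otimes N}$.
Its $i$-th system lies in $\cH_+$ and the others lie in $\cH_-$.
Hence the $\psi_i$ are orthonormal, and orthogonal to $\cH_-^{\otimes N}$.
By construction,
\begin{equation}
X_\alpha^{(i)}\psi_i=(\langle\alpha|\otimes\Id)\,\Upsilon^{\otimes k}=:e_\alpha\in\cH_-^{\otimes N}
\end{equation}
does not depend on $i$.
The state of one particle of $\Upsilon$ is maximally mixed, so $\langle e_\alpha|e_\beta\rangle=d^{-k}\delta_{\alpha\beta}$.
The vectors $\phi_j=\sum_\alpha g_{j\alpha}e_\alpha$ satisfy the first part of \eqref{eq:share}.
They are almost surely linearly independent because $m\le d^k$.
Finally, $\frac1m\sum_j\|\phi_j\|^2$ is the average of $md^k$ independent variables with mean and variance one.
Chebyshev's inequality gives the second part of \eqref{eq:share} with probability tending to one.

{\bf Reduction of property (a).}
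For an isometry $V:\mathbb{C}^r\to\cH$, let $W_V=\sum_j\langle j|\otimes x_jV$, which maps $\mathbb{C}^m\otimes\mathbb{C}^r$ to $\cH$.
For a projector $\Pi$ on $\mathbb{C}^m\otimes\mathbb{C}^r$, let
\begin{equation}
Y(\Pi)=\sup_V\|W_V\,\Pi\|_2\;.
\end{equation}
If $\Pi_1=VV^\dag$, then $\sum_j\|\Pi_2x_j\Pi_1\|_2^2=\|\Pi_2W_V\|_2^2$.
This is at most the sum of the $\min\{q,mr\}$ largest eigenvalues of $W_V^\dag W_V$, which equals $\|W_V\Pi\|_2^2$ for a projector $\Pi$ of that rank.
It is therefore sufficient to prove that
\begin{equation}\label{eq:goal}
Y(\Pi)^2\le r^{1/L}q+m^{3/4}r
\end{equation}
for all $r\le m^L$ and all $\Pi$ of rank $q\le mr$.
We first prove two bounds to $\mathbb{E}Y(\Pi)^2$ for a fixed $\Pi$.

{\bf The bound for small $r$.}
For an $m\times m$ matrix $K$, let
\begin{equation}
\Gamma(K)=\sum_{j,j'}K_{jj'}\left(x_j^\dag x_{j'}-\delta_{jj'}\Id_+\right)\;.
\end{equation}
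Suppose that $K$ is Hermitian with eigenvalues $K_j$.
The law of $(x_1,\ldots,x_m)$ is invariant under unitary mixing of the index $j$.
Hence $\Gamma(K)$ has the law of $\sum_jK_j(x_j^\dag x_j-\Id_+)$, whose terms are independent and centered.
By \eqref{eq:Tropp} and \eqref{eq:variance}, $\mathbb{E}\|x_j\|^4=O(\ell^2)$.
We symmetrize with independent uniform signs $s_j$ and apply \eqref{eq:Tropp} to the signs:
\begin{equation}\label{eq:Gamma}
\mathbb{E}\|\Gamma(K)\|\le2\,\mathbb{E}\Big\|\sum_js_jK_j\,x_j^\dag x_j\Big\|\le O(\sqrt\ell)\,\Big(\sum_jK_j^2\,\mathbb{E}\|x_j\|^4\Big)^{1/2}=O(\ell^{3/2})\,\|K\|_2\;.
\end{equation}
Splitting $K$ into its Hermitian and anti-Hermitian parts extends the final bound to any $K$.

Let $K^{ab}_{jj'}=\langle j',b|\Pi|j,a\rangle$ for $1\le a,b\le r$.
For any $V$,
\begin{equation}
\|W_V\Pi\|_2^2=\Tr\left[\Pi\,(\Id\otimes V^\dag\Id_+V)\right]+\sum_{a,b}\langle a|V^\dag\,\Gamma(K^{ab})\,V|b\rangle\le q+\sum_{a,b}\|\Gamma(K^{ab})\|\;.
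\end{equation}
Since $\sum_{a,b}\|K^{ab}\|_2\le r\|\Pi\|_2\le r\sqrt{mr}$, we get
\begin{equation}\label{eq:E1}
\mathbb{E}Y(\Pi)^2\le q+O(\ell^{3/2})\,r\sqrt{mr}\;.
\end{equation}

{\bf The bound for large $r$.}
Let $M_j=(\langle j|\otimes\Id)\,\Pi$, so that $W_V\Pi=\sum_jx_jVM_j$ and $\sum_jM_j^\dag M_j=\Pi$.
Let $H=\Id+\sum_jM_jM_j^\dag$, which has trace $r+q$, and let $M_j'=H^{-1/2}M_j$.
Then $\sum_jM_j'M_j'^\dag\le\Id$ and $\sum_jM_j'^\dag M_j'\le\Id$.
The linear map $V'\mapsto\sum_jx_jV'M_j'$ between Hilbert--Schmidt spaces has the matrix
\begin{equation}
Z=\sum_{j,\alpha}g_{j\alpha}\,X_\alpha\otimes(M_j')^T\;.
\end{equation}
It sends $VH^{1/2}$ to $W_V\Pi$, hence $Y(\Pi)\le\|Z\|\sqrt{q+r}$.
By \eqref{eq:variance}, the parameter $v$ of $Z$ is at most $N^k$.
The logarithm of its dimensions is $O(\ell)$, so \eqref{eq:Tropp} gives
\begin{equation}\label{eq:E2}
\mathbb{E}Y(\Pi)^2\le O(\ell)\,(q+r)\;.
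\end{equation}

{\bf Uniformity in $\Pi$.}
As a function of $g=(g_{j\alpha})$, the quantity $Y(\Pi)$ is a seminorm.
By Lemma \ref{lem:Yang},
\begin{equation}
Y(\Pi)^2\le r\sum_j\|x_j\|^2\le r\,b_k\,\ell^{-k/2}\,\|g\|^2\;.
\end{equation}
Therefore \eqref{eq:conc} gives
\begin{equation}\label{eq:tail}
\Pr\left(Y(\Pi)\ge\mathbb{E}Y(\Pi)+\sqrt r\right)\le\exp\left(-m^{2L+4}/b_k\right)\;.
\end{equation}
For each $r$ and $q$ we choose a $1/m$-net, in operator norm, inside the set of the projectors of rank $q$.
These projectors lie in the unit ball of a real normed space of dimension $(mr)^2$, so the net can be chosen with at most $(3m)^{(mr)^2}$ points.
For large $m$, all the nets together have at most $\exp(m^{2L+3})$ points.
By \eqref{eq:tail}, with probability tending to one all of them satisfy $Y(\Pi)\le\mathbb{E}Y(\Pi)+\sqrt r$.

We assume this event.
The identity belongs to the net with $q=mr$, so \eqref{eq:E2} gives $Y(\Id)\le m\sqrt r$ for large $\ell$.
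Moreover, $|Y(\Pi)-Y(\Pi')|\le Y(\Id)\,\|\Pi-\Pi'\|$.
Hence every projector of rank $q$ satisfies
\begin{equation}
Y(\Pi)\le\sqrt{E}+2\sqrt r\;,
\end{equation}
where $E$ is the right-hand side of either \eqref{eq:E1} or \eqref{eq:E2}.
If $r\le m^{1/4}$, we use \eqref{eq:E1} together with $\ell^{3/2}\le m^{1/16}$ and $q\le mr$, and get $Y(\Pi)^2\le q+O(m^{11/16})\,r$.
If $r>m^{1/4}$, we use \eqref{eq:E2} and get $Y(\Pi)^2\le O(\ell)(q+r)$, while $r^{1/L}\ge\ell^6$.
In both cases \eqref{eq:goal} holds for large $\ell$.
\end{proof}
\end{thm}

\section{The factor $n$ is optimal}\label{sec:main}
We now turn the operators of Theorem \ref{thm:operators} into a channel.
Its input space is $\cH$, and its output is a classical label $j\in\{1,\ldots,m\}$ together with one qubit.
Given $\Theta>0$, let
\begin{equation}
w_0=\frac{1}{1+\Theta}\;,\qquad w_1=\frac{\Theta}{1+\Theta}\;,\qquad w=w_0|0\rangle\langle0|+w_1|1\rangle\langle1|\;,\qquad\sigma=\frac{\Id}{m}\otimes w\;.
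\end{equation}
For $\delta>0$ we define the map with reference state $\sigma$
\begin{equation}\label{eq:channel}
\Phi(\rho)=\sigma\Tr\rho+\frac{\delta}{m}\sum_{j=1}^m|j\rangle\langle j|\otimes\left(\Tr[x_j\rho]\,|0\rangle\langle1|+\Tr[x_j^\dag\rho]\,|1\rangle\langle0|\right)\;.
\end{equation}
We will take $\Theta$ large.
This bias weights $x_j$ and $x_j^\dag$ differently, which matters because \eqref{eq:spread} is a statement about the $x_j$ only.

The entropies of \eqref{eq:channel} are governed by the increasing function
\begin{equation}
\kappa(y)=\frac{y\ln y}{y-1}=\int_0^1\frac{y\,\mathrm{d}s}{1-s+sy}\;,\qquad y>0\;.
\end{equation}
For $0<\theta\le1/2$ and $y_0\ge1$ it satisfies
\begin{equation}\label{eq:kappa}
\kappa(y)\ge y\ln\frac1y\;,\qquad\kappa(y)\le y\ln\frac1\theta+2\theta\;,\qquad\kappa(y)\le\frac{y}{y_0}+1+\ln y_0\;.
\end{equation}
The first bound is immediate.
For the second, we bound the integrand by $y/(1-s)$ for $s\le1-\theta$ and by $1/s$ for $s>1-\theta$.
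The third follows from $\kappa(y)\le1+\max\{0,\ln y\}$.

Let $\rho=\sum_ap_a|a\rangle\langle a|$ be a spectral decomposition of a state of $n$ inputs, with all $p_a>0$.
For $1\le i\le n$ we define
\begin{equation}\label{eq:F}
F_i(\rho)=\frac1m\sum_{j=1}^m\sum_{a,b}p_a\,\big|\langle b|x_j^{(i)}|a\rangle\big|^2\,\kappa\!\left(\frac{\Theta\,p_b}{p_a}\right)\;.
\end{equation}
\begin{lem}\label{lem:weak}
Let $M=\max_j\|x_j\|$, and suppose that $\zeta:=\delta M/\sqrt{w_0w_1}\le1/2$.
Then $\Phi$ is an entanglement breaking channel.
For any state $\rho$ of $n$ inputs, purified by $R$,
\begin{equation}\label{eq:achieve}
\chi(\Phi^{\otimes n},S(\rho))\ge J_{\Phi^{\otimes n}}(\rho)=n\,S(\sigma)-S(B_1\ldots B_n|R)\ge\sum_{i=1}^n\left(S(\sigma)-S(B_i|R)\right)\;,
\end{equation}
and
\begin{equation}\label{eq:weak}
\frac{\delta^2}{w_1}\,\frac{F_i(\rho)}{1+\zeta}\le S(\sigma)-S(B_i|R)\le\frac{\delta^2}{w_1}\,\frac{F_i(\rho)}{1-\zeta}\;.
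\end{equation}
\begin{proof}
We write $x_j=h_{j1}+\mathrm{i}h_{j2}$ with $h_{js}$ Hermitian, and set $\tau_1=|0\rangle\langle1|+|1\rangle\langle0|$ and $\tau_2=\mathrm{i}|0\rangle\langle1|-\mathrm{i}|1\rangle\langle0|$.
Then $\Phi$ is the measurement with the $4m$ elements $(\Id\pm h_{js}/M)/(4m)$, followed by the preparation of $|j\rangle\langle j|\otimes(w\pm2M\delta\,\tau_s)$.
These are states because $\zeta\le1/2$.

The operator $\ln\sigma$ is diagonal and the second term of \eqref{eq:channel} is off-diagonal.
Hence $-\Tr[\Phi(\rho')\ln\sigma]=S(\sigma)$ for every state $\rho'$ of one input, which gives the equality in \eqref{eq:achieve}.
The last inequality there is strong subadditivity.
For the first, let $Z$ be equal to $\pm\Id$ on $\cH_\pm$, so that $Zx_jZ=-x_j$.
Conjugating the input by $Z$ conjugates the output qubit by $|0\rangle\langle0|-|1\rangle\langle1|$, which preserves $\sigma$.
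We apply $Z$ independently to each input with probability $1/2$.
The resulting ensemble has average output $\sigma^{\otimes n}$, and all its states have the same $S$ and $J_{\Phi^{\otimes n}}$ as $\rho$.
The inequality then follows from \eqref{eq:IJ}.

To prove \eqref{eq:weak} we compare the relative entropy with its Hessian, a standard technique (see, e.g., \cite{GR}).
We choose the purification $\sum_a\sqrt{p_a}\,|a\rangle_R|a\rangle$, with $R$ spanned by the vectors $|a\rangle_R$.
Then $\omega_{RB_i}=\Omega+\Delta$, where $\Omega=\omega_R\otimes\sigma$ and
\begin{equation}
\Delta=\frac\delta m\sum_{j,a,b}\sqrt{p_ap_b}\;\langle b|x_j^{(i)}|a\rangle\;|a,j,0\rangle\langle b,j,1|+\text{h.c.}
\end{equation}
For each $j$, the matrix of the $\langle b|x_j^{(i)}|a\rangle$ has norm at most $M$.
Hence $\|\Omega^{-1/2}\Delta\,\Omega^{-1/2}\|\le\zeta$, and $(1-\zeta)\Omega\le\Omega+s\Delta\le(1+\zeta)\Omega$ for $0\le s\le1$.
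Since $\Tr\Delta=0$, Taylor's formula gives
\begin{equation}
S(\sigma)-S(B_i|R)=D(\Omega+\Delta\|\Omega)=\int_0^1(1-s)\,\mathcal{B}(\Omega+s\Delta)\,\mathrm{d}s\;,
\end{equation}
where
\begin{equation}
\mathcal{B}(\Omega')=\int_0^\infty\Tr\left[\Delta\,(\Omega'+z)^{-1}\Delta\,(\Omega'+z)^{-1}\right]\mathrm{d}z\;.
\end{equation}
The function $\mathcal{B}$ is nonincreasing for the operator order and homogeneous of degree $-1$.
The relative entropy therefore lies between $\mathcal{B}(\Omega)/(2(1+\zeta))$ and $\mathcal{B}(\Omega)/(2(1-\zeta))$.
In the eigenbasis of $\Omega$ we find
\begin{equation}
\frac{\mathcal{B}(\Omega)}2=\frac{\delta^2}{m}\sum_{j,a,b}p_ap_b\,\big|\langle b|x_j^{(i)}|a\rangle\big|^2\,\frac{\ln(p_bw_1)-\ln(p_aw_0)}{p_bw_1-p_aw_0}=\frac{\delta^2}{w_1}\,F_i(\rho)\;,
\end{equation}
where the quotient is extended by continuity.
\end{proof}
\end{lem}

The next lemma bounds what one use can achieve.
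It holds for input states of any rank and any spectrum.
\begin{lem}\label{lem:one}
For any $0<\theta\le1/2$ there exist $L$ and $m_0$ such that the following holds.
If $m\ge m_0$, $\Theta=\theta\,m\ln m$ and $x_1,\ldots,x_m$ have property (a) of Theorem \ref{thm:operators}, then every state $\rho$ of one input satisfies
\begin{equation}\label{eq:one}
F_1(\rho)\le\theta\left(\ln\frac1\theta+3\right)S(\rho)+3\theta\;.
\end{equation}
\begin{proof}
We choose an integer $s_0\ge2$ such that $1+2\ln s\le\theta(s-1)/8$ for all $s>s_0$.
We then choose an integer $L\ge16/\theta$ such that $e^{s_0/L}\ln\frac1\theta\le\ln\frac1\theta+1$.
Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $\theta$, $s_0$ and $L$ fixed, uniformly in $\rho$ and in the $x_j$.
We write $S=S(\rho)$ and $v_{ab}=\frac1m\sum_j|\langle b|x_j|a\rangle|^2$, so that
\begin{equation}\label{eq:Fv}
F_1(\rho)=\sum_{a,b}p_a\,v_{ab}\,\kappa(\Theta p_b/p_a)\;.
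\end{equation}
We apply \eqref{eq:spread} to the projector onto a unit vector $\xi$ and the projector onto the span of the $x_j\xi$, and get $\frac1m\sum_jx_j^\dag x_j\le(1+m^{-1/4})\,\Id$.
In particular $\|x_j\|^2\le2m$, and
\begin{equation}\label{eq:sums}
\sum_bv_{ab}\le1+m^{-1/4}\le2\;,\qquad\sum_av_{ab}\le2m\;.
\end{equation}

Let $s_1=\lfloor L\ln m\rfloor$, which exceeds $s_0$ for large $m$.
We partition the indices $a$ into the sets
\begin{equation}
I_{s_0}=\{p_a>e^{-s_0}\}\;,\qquad I_s=\{e^{-s}<p_a\le e^{1-s}\}\quad(s_0<s\le s_1)\;,\qquad I_\infty=\{p_a\le e^{-s_1}\}\;,
\end{equation}
and denote by $u_s$ the total probability of $I_s$.
For $s_0\le s\le s_1$ we have $|I_s|\le e^s\le m^L$, and $p_a\le e^{s_0-s}$ on $I_s$.

{\bf The smallest eigenvalues.}
We have $u_\infty\le S/s_1$.
By \eqref{eq:sums} and the third bound of \eqref{eq:kappa} with $y_0=m^3$, the terms of \eqref{eq:Fv} with $a\in I_\infty$ sum to at most
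\begin{equation}\label{eq:part1}
\frac{2m\,\Theta}{m^3}+2\,(1+3\ln m)\,u_\infty\le o(1)+\frac\theta2\,S
\end{equation}
for large $m$, since $6/L<\theta/2$.

{\bf Two negligible contributions.}
For all the remaining $a$, we have $\kappa(\Theta p_b/p_a)\le\kappa(\Theta m^L)=O(\ln m)$.
For $s_0\le s\le s_1$, let $V_{sb}=\sum_{a\in I_s}v_{ab}$, and for $a\in I_s$ let
\begin{equation}
v'_{ab}=v_{ab}\,\min\left\{1,\frac{e^{s/L}}{m\,V_{sb}}\right\}\;,
\end{equation}
with $v'_{ab}=0$ if $V_{sb}=0$.
We apply \eqref{eq:spread} to the span of the $|a\rangle$ with $a\in I_s$ and the span of the $|b\rangle$ with $V_{sb}>e^{s/L}/m$.
This gives the second of the bounds
\begin{equation}\label{eq:cap}
\sum_{a\in I_s}v'_{ab}\le\frac{e^{s/L}}{m}\;,\qquad\sum_{a\in I_s}\sum_b\left(v_{ab}-v'_{ab}\right)\le\frac{e^s}{m^{1/4}}\;,
\end{equation}
and the first holds by definition.
Replacing $v$ with $v'$ thus changes \eqref{eq:Fv} by at most $s_1\,e^{s_0}\,m^{-1/4}\,O(\ln m)=o(1)$.

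We call $b$ heavy if $p_b\ge(\ln m)^2/m$, and light otherwise.
There are at most $m/(\ln m)^2$ heavy indices.
By \eqref{eq:cap}, their contribution after the replacement is at most
\begin{equation}
\sum_{s=s_0}^{s_1}e^{s_0-s}\,\frac{e^{s/L}}{m}\,\frac{m}{(\ln m)^2}\,O(\ln m)=o(1)\;.
\end{equation}

{\bf The main contribution.}
The total probability $t$ of the light indices satisfies $t\ln\frac{m}{(\ln m)^2}\le S$, hence $t\ln m\le(1+o(1))\,S$.
Suppose that $\kappa(y)\le\lambda_sy+\beta_s$ for all $y$, with $\lambda_s,\beta_s\ge0$.
By \eqref{eq:sums} and \eqref{eq:cap},
\begin{equation}\label{eq:band}
\sum_{a\in I_s}\;\sum_{b\text{ light}}p_a\,v'_{ab}\,\kappa(\Theta p_b/p_a)\le\lambda_s\,e^{s/L}\,\theta\,t\ln m+(1+m^{-1/4})\,\beta_s\,u_s\;.
\end{equation}
For $s=s_0$ we use the second bound of \eqref{eq:kappa}, and \eqref{eq:band} is at most
\begin{equation}\label{eq:part2}
\left(\ln\frac1\theta+1\right)\theta\,t\ln m+2\theta+o(1)\;.
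\end{equation}
For $s>s_0$ we use the third bound with $y_0=s^2e^{s/L}$.
Then $\lambda_se^{s/L}=s^{-2}$ and $\beta_s=1+2\ln s+s/L\le\theta(s-1)/4$.
Since $\sum_{s>s_0}s^{-2}\le1/2$ and $\sum_{s_0<s\le s_1}(s-1)u_s\le S$, these terms sum to at most
\begin{equation}\label{eq:part3}
\frac\theta2\,t\ln m+\frac\theta2\,S\;.
\end{equation}
Adding \eqref{eq:part1}, \eqref{eq:part2}, \eqref{eq:part3} and the negligible contributions, we get
\begin{equation}
F_1(\rho)\le\theta\left(\ln\frac1\theta+\frac52+o(1)\right)S+2\theta+o(1)\;,
\end{equation}
which implies \eqref{eq:one} for large $m$.
\end{proof}
\end{lem}

We now show that $N$ uses can all nearly attain the one-use bound with the same purifying system.
\begin{thm}\label{thm:core}
For any $N\in\mathbb{N}$, $0<\eta<1$ and $S_0>0$, there exist an entanglement breaking channel $\Phi$ of the form \eqref{eq:channel}, with $\zeta\le1/2$, and a constant $0<\gamma\le\eta\min\{1,S(\sigma)\}$ with the following properties.
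For any $n\in\mathbb{N}$ and any state $\rho$ of $n$ inputs,
\begin{equation}\label{eq:core1}
J_{\Phi^{\otimes n}}(\rho)\le n\,\gamma\left((1+\eta)\,S(\rho)+\eta\right)\;.
\end{equation}
Moreover, there is a state $\rho_*$ of $N$ inputs with $S(\rho_*)\ge S_0$ and
\begin{equation}\label{eq:core2}
J_{\Phi^{\otimes N}}(\rho_*)\ge(1-\eta)\,N\gamma\,S(\rho_*)\;.
\end{equation}
In particular,
\begin{equation}\label{eq:core3}
C_N(\Phi,P)\ge(1-\eta)\,\gamma\,NP\qquad\text{for}\quad0\le P\le S_0/N\;.
\end{equation}
\begin{proof}
We choose the parameters in the following order.
\begin{enumerate}
\item We take $T\ge S_0$ such that $T\ge(1-\frac\eta4)(T+\ln(2N))$.
\item We take $0<\theta\le1/2$ such that $\max\{3,\ln(NT)\}\le\frac\eta4\ln\frac1\theta$.
\item We take $L$ and $m_0$ from Lemma \ref{lem:one}.
\item We take operators from Theorem \ref{thm:operators}, with $m\ge m_0$ so large that $t=T/\ln m$ satisfies $(1-t)(1-m^{-1/4})\ge1-\frac\eta4$. We set $\Theta=\theta\,m\ln m$.
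\item We take $\delta>0$ so small that $\zeta\le\eta/4$ and $\gamma:=\frac{\delta^2}{w_1}\,\theta\ln\frac1\theta\le\eta\min\{1,S(\sigma)\}$.
\end{enumerate}
Lemmas \ref{lem:weak} and \ref{lem:one} give for one input
\begin{equation}
S(\sigma)-S(B|R)\le\gamma\,\frac{(1+\frac\eta4)\,S(\rho)+\frac\eta4}{1-\frac\eta4}\le\gamma\left((1+\eta)\,S(\rho)+\eta\right)\;.
\end{equation}
This is \eqref{eq:phi1} with
\begin{equation}\label{eq:defphi}
\varphi(x)=S(\sigma)-\gamma\left((1+\eta)\,x+\eta\right)\;,
\end{equation}
and \eqref{eq:core1} follows from \eqref{eq:phin} and the equality in \eqref{eq:achieve}.

Let $\Pi_\phi$ be the projector of rank $m$ onto the span of $\phi_1,\ldots,\phi_m$, and let
\begin{equation}
\rho_*=\frac{1-t}{N}\sum_{i=1}^N|\psi_i\rangle\langle\psi_i|+\frac tm\,\Pi_\phi\;.
\end{equation}
The two terms have orthogonal supports, so $T\le S(\rho_*)\le T+\ln(2N)$.
In the sum \eqref{eq:F} for $F_i(\rho_*)$, we keep only the terms with $|a\rangle=\psi_i$ and $|b\rangle$ in the range of $\Pi_\phi$.
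For these terms, $\Theta p_b/p_a=N\theta T/(1-t)\ge N\theta T$.
By \eqref{eq:share} and the first bound of \eqref{eq:kappa}, we have for every $i$
\begin{align}
F_i(\rho_*)&\ge\frac{1-t}{N}\,(1-m^{-1/4})\,\kappa(N\theta T)\ge\left(1-\frac\eta4\right)\theta\,T\ln\frac{1}{N\theta T}\nonumber\\
&\ge\left(1-\frac\eta4\right)^3S(\rho_*)\;\theta\ln\frac1\theta\;.
\end{align}
Lemma \ref{lem:weak} now gives $J_{\Phi^{\otimes N}}(\rho_*)\ge(1-\frac\eta4)^4N\gamma\,S(\rho_*)$, which implies \eqref{eq:core2}.
By \eqref{eq:achieve}, the inequality of \eqref{eq:core3} holds at $P=S(\rho_*)/N$.
It extends to smaller $P$ because $C_N$ is concave and nonnegative.
\end{proof}
\end{thm}

\begin{thm}[maximal superadditivity]\label{thm:main}
For any $N\in\mathbb{N}$ and $0<\epsilon<1$, there exist a finite dimensional entanglement breaking channel $\Phi$ and a constant $0<\gamma\le\epsilon$ such that
\begin{equation}\label{eq:main}
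(1-\epsilon)\,\gamma\,nP\le C_n(\Phi,P)\le(1+\epsilon)\,\gamma\,nP+\epsilon\gamma
\end{equation}
for all $1\le n\le N$ and $0\le P\le1/\epsilon$.
The upper bound holds for all $n$ and $P$.
\begin{proof}
We apply Theorem \ref{thm:core} with $N'=N!$ in place of $N$, with $\eta=\epsilon$ and with $S_0=N/\epsilon$.
The upper bound follows from \eqref{eq:IJ} and \eqref{eq:core1}.
For the lower bound, we apply \eqref{eq:upper} to $N'/n$ uses of the entanglement breaking channel $\Phi^{\otimes n}$, and then use \eqref{eq:core3}:
\begin{equation}
C_n(\Phi,P)\ge C_{N'}\!\left(\Phi,\frac{nP}{N'}\right)\ge(1-\epsilon)\,\gamma\,nP\;.
\end{equation}
\end{proof}
\end{thm}

\begin{cor}\label{cor:factor}
For any $n\in\mathbb{N}$ and $P>0$,
\begin{equation}
\sup_\Phi\frac{C_n(\Phi,P)}{C_1(\Phi,P)}=n\;,\qquad\sup_\Phi\frac{C_\infty(\Phi,P)}{C_n(\Phi,P)}=\infty\;,
\end{equation}
where the suprema run over the finite dimensional entanglement breaking channels with $C_1(\Phi,P)>0$.
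\begin{proof}
The first ratio is at most $n$ by Theorem \ref{thm:upper}.
For the channels of Theorem \ref{thm:main} with $N\ge n$ and $\epsilon\to0$, the ratio $C_n/C_1$ tends to $n$ and the ratio $C_N/C_n$ tends to $N/n$.
Since $N$ is arbitrary, both claims follow.
\end{proof}
\end{cor}

\section{Superadditivity can start after any number of uses}\label{sec:onset}
The channels of Theorem \ref{thm:main} are superadditive already for two uses.
We now hide their first $n$ rates below those of an additive channel.
We let the sender choose between the two channels, as in the switch constructions of \cite{ES,ZZS,ZZHS}.
\begin{thm}\label{thm:onset}
For any $n\in\mathbb{N}$ and $0<\epsilon<1$, there exists a finite dimensional entanglement breaking channel $\Lambda$ such that
\begin{equation}\label{eq:onset1}
C_1(\Lambda,P)=C_2(\Lambda,P)=\ldots=C_n(\Lambda,P)\qquad\text{for all}\quad0\le P\le1/\epsilon\;,
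\end{equation}
while
\begin{equation}\label{eq:onset2}
0<C_n(\Lambda,1/\epsilon)\le\epsilon\,C_\infty(\Lambda,\epsilon)\;.
\end{equation}
\begin{proof}
{\bf A measurement channel.}
We fix an integer $d$ with $\ln d\ge4/\epsilon$.
Let $\mathcal{M}$ measure $\mathbb{C}^d$ in the computational or in the Fourier basis with equal probabilities, and output the basis and the result.
Its reference state is the uniform distribution $\pi$.
Since the measurement has rank one,
\begin{equation}
J_{\mathcal{M}}(\rho)=S(\rho)+D(\mathcal{M}(\rho)\|\pi)\;.
\end{equation}
The entropies of the results in the two bases sum to at least $\ln d$ \cite{MU}.
Hence $D(\mathcal{M}(\rho)\|\pi)\le\frac12\ln d$, with equality on the basis states.
The discrete Weyl operators permute the outcomes, and applying a uniformly random one makes the average output equal to $\pi$.
By \eqref{eq:IJ}, the function $c(P)=\chi(\mathcal{M},P)$ is then the supremum of $\sum_uq_uJ_{\mathcal{M}}(\rho_u)$ over the ensembles with average entropy at most $P$.
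It is concave, and
\begin{equation}
c(0)=\tfrac12\ln d\;,\qquad c(P)\le c(0)+P\;,\qquad c(\ln d)\ge\ln d\;.
\end{equation}
We fix $0\le P\le1/\epsilon$, so that $c(P)\le\frac34\ln d$.
Let $\lambda$ be the right derivative of $c$ at $P$, and let $\beta=c(P)-\lambda P$.
Concavity gives $1/4\le\lambda\le1$, $\beta\ge c(0)\ge1$, and $J_{\mathcal{M}}(\rho)\le c(S(\rho))\le\beta+\lambda S(\rho)$.
The last inequality reads
\begin{equation}\label{eq:Mbound}
D(\mathcal{M}(\rho)\|\pi)+(1-\lambda)\,S(\rho)\le\beta\;.
\end{equation}

{\bf The switch.}
We take $\Phi$ and $\gamma$ from Theorem \ref{thm:core}, with $N\ge16\,n\ln d/\epsilon^2$, $\eta=1/(9n)$ and $S_0=N$.
Let $\mu=8n\gamma<1$.
Let $\Xi$ apply $\mathcal{M}$ with probability $\mu$ and output an erasure symbol otherwise.
Its reference state is $\sigma_\Xi=\mu\pi\oplus(1-\mu)$, and $\chi(\Xi,P)=\mu\,c(P)$.

The channel $\Lambda$ has input space $\cH\oplus\mathbb{C}^d$ and the output registers of both $\Phi$ and $\Xi$.
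It measures in which summand the input lies, applies $\Phi$ or $\Xi$ accordingly, and fills the other register with its reference state.
It is entanglement breaking and does not depend on $P$, and we give it the reference state $\sigma\otimes\sigma_\Xi$.
All its rates are at least those of $\Phi$ and those of $\Xi$.

{\bf Adding one copy of $\Xi$.}
Let $\Psi:A\to B$ be any channel, with reference state $\sigma'$, such that $J_\Psi(\rho)\le\beta'+\mu\lambda S(\rho)$ for all $\rho$.
We claim that for all $\rho$
\begin{equation}\label{eq:step}
J_{\Xi\otimes\Psi}(\rho)\le\beta'+\mu\beta+\mu\lambda\,S(\rho)\;.
\end{equation}
Let $A'$ be the input of $\Xi$, let $Y$ be the outcome of $\mathcal{M}$ on $A'$, and let $Y'$ be its version after the erasure.
The chain rule and data processing from $Y$ to $Y'$ give
\begin{align}
J_{\Xi\otimes\Psi}(\rho)&=D(\omega_{RY'}\|\omega_R\otimes\sigma_\Xi)+D(\omega_{RY'B}\|\omega_{RY'}\otimes\sigma')\nonumber\\
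&\le\mu\left(I(R;Y)+D(\omega_Y\|\pi)\right)+D(\omega_{RYB}\|\omega_{RY}\otimes\sigma')\;.
\end{align}
The state of $RA$ is pure given $Y$.
The last term is therefore an average of values of $J_\Psi$, and is at most $\beta'+\mu\lambda S(R|Y)$.
Since $S(R|Y)=S(\rho)-I(R;Y)$, we get
\begin{equation}
J_{\Xi\otimes\Psi}(\rho)\le\beta'+\mu\lambda\,S(\rho)+\mu\left(D(\omega_Y\|\pi)+(1-\lambda)\,I(R;Y)\right)\;.
\end{equation}
Finally, $I(R;Y)\le I(RA;Y)\le S(RA)=S(\rho_{A'})$, and \eqref{eq:step} follows from \eqref{eq:Mbound} applied to $\rho_{A'}$.

{\bf Conclusion.}
We have $\mu\lambda\ge2n\gamma$ and $\mu\beta\ge\gamma$.
By \eqref{eq:core1} and repeated use of \eqref{eq:step}, any tensor product of $n'\le n$ factors, each equal to $\Phi$ or $\Xi$, satisfies
\begin{equation}\label{eq:products}
J(\rho)\le\mu\left(n'\beta+\lambda\,S(\rho)\right)\;.
\end{equation}
The channel $\Lambda^{\otimes n'}$ performs a projective measurement and then applies one of these products, with reference states appended.
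Conditioned on each outcome, $R$ still purifies the input, and its average conditional entropy is at most $S(\rho)$.
By joint convexity of the relative entropy, \eqref{eq:products} holds also for $\Lambda^{\otimes n'}$.
Then \eqref{eq:IJ} gives
\begin{equation}
C_{n'}(\Lambda,P)\le\mu\,(\beta+\lambda P)=\chi(\Xi,P)\le C_1(\Lambda,P)\le C_{n'}(\Lambda,P)\;,
\end{equation}
which proves \eqref{eq:onset1}.
In particular, $0<C_n(\Lambda,1/\epsilon)=\mu\,c(1/\epsilon)\le8n\gamma\ln d$.
On the other hand, \eqref{eq:core3} gives $C_\infty(\Lambda,\epsilon)\ge C_N(\Phi,\epsilon)\ge\gamma N\epsilon/2$.
The choice of $N$ yields \eqref{eq:onset2}.
\end{proof}
\end{thm}

\section{Optimality of the bound to the output entropy of Hadamard channels}\label{sec:Hadamard}
With $f(x)=x+\varphi(x)$, the conclusion of Theorem \ref{thm:DP} for an entanglement breaking channel reads
\begin{equation}\label{eq:DPgain}
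S(\Psi^{\otimes n}(\rho))-S(\rho)\ge n\,\varphi\!\left(\frac{S(\rho)}{n}\right)\;.
\end{equation}
For a Hadamard channel and a convex nonincreasing $\varphi$, the bound \eqref{eq:phin} has the total entropy $S(\rho)$ in place of the entropy per copy.
The two bounds agree on pure states.
We show that in general no fixed fraction of the total entropy smaller than one can be used.
\begin{cor}\label{cor:Hadamard}
For any $n\in\mathbb{N}$ and $0<\epsilon<1$, there exist a Hadamard channel $\Psi$ and a strictly decreasing affine function $\varphi$ with the following properties.
The function $f(x)=x+\varphi(x)$ is positive and increasing on $[0,\infty)$, and $S(\Psi(\rho))\ge f(S(\rho))$ for all the states of one input.
However, a state $\rho_*$ of $n$ inputs with $S(\rho_*)\ge1$ satisfies
\begin{equation}
S(\Psi^{\otimes n}(\rho_*))-S(\rho_*)\le n\,\varphi\big((1-\epsilon)\,S(\rho_*)\big)\;.
\end{equation}
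In particular, \eqref{eq:DPgain} fails if $1-\epsilon>1/n$.
\begin{proof}
We apply Theorem \ref{thm:core} with $N=n$, $\eta=\epsilon/3$ and $S_0=1$.
We take $\Psi=\tilde\Phi$ and $\varphi$ as in \eqref{eq:defphi}, for which \eqref{eq:phi1} was proven there.
The function $f$ is positive and increasing because $\gamma\le\eta\min\{1,S(\sigma)\}$.
By \eqref{eq:gain}, \eqref{eq:achieve} and \eqref{eq:core2},
\begin{equation}
S(\Psi^{\otimes n}(\rho_*))-S(\rho_*)\le n\left(S(\sigma)-(1-\eta)\,\gamma\,S(\rho_*)\right)\;.
\end{equation}
The claim follows since $(1-\eta)x\ge(1+\eta)(1-\epsilon)x+\eta$ for $x\ge1$.
\end{proof}
\end{cor}

\section{The triple trade-off region of entanglement breaking channels}\label{sec:triple}
A channel can carry classical information at rate $C$ and quantum information at rate $Q$ while generating entanglement at rate $G$.
A negative $G$ stands for consumed entanglement.
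Let $\mathcal{R}_n(\Phi)$ be the set of the triples that satisfy
\begin{align}
n\,(C+2Q)&\le I(UR;B^n)\;,\label{eq:T1}\\
n\,(Q+G)&\le-S(R|B^nU)\;,\label{eq:T2}\\
n\,(C+Q+G)&\le I(UR;B^n)-S(R|U)\label{eq:T3}
\end{align}
for some ensemble on $n$ inputs, where $B^n=B_1\ldots B_n$.
The set of the achievable triples is the closure of $\bigcup_n\mathcal{R}_n(\Phi)$ \cite{WH}.
The following Corollary \ref{cor:triple} shows that the unbounded gain extends to quantum communication.
\begin{cor}\label{cor:triple}
For any $n\in\mathbb{N}$ and $0<\epsilon<1$, there exist a finite dimensional entanglement breaking channel $\Phi$ and a rate $c>0$ with the following properties.
The triples $(c,0,-\epsilon)$ and $(0,c/2,-\epsilon)$ are achievable.
Every $(C,Q,G)\in\mathcal{R}_n(\Phi)$ with $C,Q\ge0$ and $G\ge-1/\epsilon$ satisfies
\begin{equation}
C+2Q\le\epsilon\,c\;.
\end{equation}
\begin{proof}
We apply Theorem \ref{thm:main} with $N\ge30\,n/\epsilon^3$ and with $1/(4N)$ in place of $\epsilon$.
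Then $\gamma\le1/(4N)$, and $c:=\gamma N\epsilon/5$ is at most $\epsilon$.
Since $C_N(\Phi,\epsilon/2)>c$, there is an ensemble on $N$ inputs with $S(R|U)\le N\epsilon/2$ and $I(UR;B^N)\ge Nc$.
It has $S(R|B^NU)\le S(R|U)\le N\epsilon/2$.
Both triples therefore satisfy \eqref{eq:T1}--\eqref{eq:T3} with $N$ in place of $n$.

We now take a triple of $\mathcal{R}_n(\Phi)$ as in the statement.
For the corresponding ensemble, let $I=I(UR;B^n)/n$ and $P=S(R|U)/n$.
From \eqref{eq:T3} we have $P\le I+1/\epsilon$.
The upper bound of \eqref{eq:main} and $2n\gamma\le1/2$ give
\begin{equation}
I\le\gamma\,(2nP+1)\le\frac I2+\frac{3\gamma n}{\epsilon}\;.
\end{equation}
Hence $C+2Q\le I\le6\gamma n/\epsilon\le\epsilon\,c$.
\end{proof}
\end{cor}

\section{Conclusions}\label{sec:concl}
For finite dimensional entanglement breaking channels assisted by limited entanglement, the largest gain of Shor's formula with $n$ uses over the formula with one use is a factor $n$, in the sense of a supremum over the channels (Corollary \ref{cor:factor}).
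No fixed number of uses gives the capacity of all these channels within a constant factor, and exact additivity for the first $n$ uses on a bounded range of entanglement rates does not exclude an arbitrarily large gain later (Theorem \ref{thm:onset}).
This happens although one use suffices at both ends of the trade-off curve.
The reason is that the entanglement held by the receiver need not be divided among the uses: a single state can assist each of them almost as if it were devoted to that use alone.
The same effect shows that \eqref{eq:phin} cannot be improved toward Theorem \ref{thm:DP} for Hadamard channels (Corollary \ref{cor:Hadamard}), and it carries over to the triple trade-off region (Corollary \ref{cor:triple}).

Our proof needs a quantum output, random operators and very small rates.
It leaves open whether an unbounded gain is possible for channels with a classical output, for explicit channels, or at rates bounded away from zero.

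\end{document}
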